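# SGD with a Constant Small Learning Rate Can Converge to Local Maxima

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) is known to converge to a local maximum in examples where the learning rate is large enough to make the maximum linearly stable. We show that neither a large learning rate nor linear stability is needed. Consider $1$-smooth sample losses in $d$ dimensions and a local maximum whose smallest Hessian eigenvalue is $-a$. The known one-dimensional mechanism needs a learning rate above $a$. We prove that the true threshold is $(2+O(1/d))\,a/d$. Above it, we construct $C^\infty$ finite-sum losses on which SGD converges almost surely to a strict local maximum from every initialization outside one hyperplane. Below it, SGD avoids such maxima from almost every initialization, for every loss in the class. The deciding quantity is the sum of the Lyapunov exponents, and not the largest one. For strict saddle points, there is no safe constant learning rate at all, already in three dimensions.

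## 1 Introduction

A basic question about SGD is which critical points it can converge to. For gradient descent on a $1$-smooth loss, any learning rate below $1$ and a random initialization rule out every critical point with a direction of negative curvature (Lee et al., 2019). Ziyin et al. (2022) showed that minibatch noise breaks this picture. On the one-dimensional loss $xw^2/2$ with a random coefficient $x$, SGD with learning rate $\lambda$ converges to $0$ in probability whenever
$$\mathbb E\ln|1-\lambda x|<0, \tag{1}$$
and this can happen when $0$ is a maximum. Later works extended (1) to higher dimensions by using the largest Lyapunov exponent of the linearized dynamics (Ziyin et al., 2023; Chemnitz and Engel, 2024). These results suggest that a maximum attracts SGD only if the noise stabilizes every direction, and that a small learning rate removes the problem.

In this work, we show that both suggestions fail for smooth nonlinear losses. In the worst case, the multidimensional form of (1) is
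$$\mathbb E\ln\det(I-\lambda \hat H)<0,$$
where $\hat H$ is the sample Hessian at the critical point. Weak contraction in many directions can therefore pay for strong expansion in one. This lowers the learning rate needed for convergence to a local maximum by a factor of about $d$, and we prove that this factor is optimal.

Sec. 2 fixes the notation, and Sec. 3 reviews related works. Sec. 4 is a warm-up that shows the limit of the known mechanism and introduces the new one. Sec. 5 states the main results. Complete proofs are in Appendix A.

## 2 Background

**Notation and Terminology.** An *objective* consists of a data distribution and a jointly measurable sample loss $\hat L(w;x)$, $w\in\mathbb R^d$. We assume that $\hat L(0;x)$ and $\nabla\hat L(0;x)$ are integrable, and write $L=\mathbb E_x\hat L$. The objective is *normalized* if each $\hat L(\cdot\,;x)$ is $C^2$ and $\|\nabla^2\hat L\|\le1$ everywhere. It is a *smooth finite sum* if $x$ takes finitely many values and each $\hat L(\cdot\,;x)$ is $C^\infty$. In that case, a *sample* is a value of $x$ that has positive probability.

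A critical point of $L$ has *curvature* $a$ if the smallest eigenvalue of $\nabla^2L$ there is $-a$. It is a *strict saddle* if $a>0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

**Definition 1.** SGD with a constant learning rate $\lambda\in(0,1)$ is the recursion $w_t=w_{t-1}-\lambda\nabla\hat L(w_{t-1};x_t)$, where $x_1,x_2,\dots$ are independent draws from the data distribution.

**Definition 2.** The *volume exponent* of a normalized objective at $w$ is
$$\mu(w)=\mathbb E_x\ln\det\big(I-\lambda\nabla^2\hat L(w;x)\big).$$

For $d=1$, this is the left side of (1). At a common critical point of the sample losses, it is the sum of the Lyapunov exponents of linearized SGD.

Our thresholds involve the function
$$\kappa(\lambda)=\frac{-\ln(1-\lambda^2)}{2\operatorname{artanh}\lambda}.$$
Comparing the two power series term by term gives $\lambda/2<\kappa(\lambda)<\lambda$ and $\kappa(\lambda)=\lambda/2+O(\lambda^3)$.

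## 3 Related Works

**Escaping Saddle Points.** Deterministic methods avoid strict saddles by stable manifold arguments (Lee et al., 2019; Muşat and Boumal, 2026). The classical stochastic results assume that the noise excites the unstable directions (Pemantle, 1990; Ge et al., 2015). Qiu et al. (2026) recently removed this assumption for learning rates that decrease to zero at a suitable speed. Corollary 2 below shows that a decreasing rate cannot be replaced by a small constant one, even if the bound on the constant may depend on the objective. Li and Hu (2026) obtain convergence to a nonminimal point in a different setting, with a nonsmooth loss, additive noise and decreasing steps.

**Role of Minibatch Noise.** The closest work is Ziyin et al. (2022), which proves (1) for quadratic losses and studies a quartic loss numerically and in continuous time. Ziyin et al. (2023) show that the sign of the largest Lyapunov exponent decides the stability in probability of *linearized* SGD. Chen et al. (2023) study attraction to invariant sets in a diffusion model. Chemnitz and Engel (2024) justify the largest-exponent criterion for nonlinear SGD at interpolating minima that satisfy a regularity condition. Our results are consistent with these theorems, but show that the criterion does not extend to general smooth losses.

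**Mixing Lyapunov Exponents.** The idea of averaging exponents by exchanging an expanding direction with a contracting one comes from ergodic theory. It appears in the example of Kifer (1982), in the Mañé–Bochi theorem and its extensions (Bochi, 2002; Bochi and Viana, 2005), and in Bocker-Neto and Viana (2017). That linearization can mislead for nonautonomous systems goes back to Perron (1930). Our contribution is to carry out the exchange with i.i.d. gradient steps, by a perturbation that is small in $C^\infty$ and vanishes to infinite order at the limit point. We also use the duality for monotone Markov chains of Siegmund (1976). The converse result uses a standard volume argument from smooth dynamics.

## 4 A Warm-up Example

We first quantify why the known mechanism needs a large learning rate.

**Proposition 1.** *For a normalized objective on $\mathbb R^d$,*
$$\mu(w)\ \ge\ -\operatorname{artanh}(\lambda)\,\big(d\,\kappa(\lambda)+\operatorname{Tr}\nabla^2L(w)\big),$$
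*with equality if all eigenvalues of all sample Hessians at $w$ are $\pm1$.*

*Proof.* By concavity, for $h\in[-1,1]$,
$$\ln(1-\lambda h)\ge\tfrac{1+h}2\ln(1-\lambda)+\tfrac{1-h}2\ln(1+\lambda)=-\operatorname{artanh}(\lambda)\,(\kappa(\lambda)+h),$$
with equality at $h=\pm1$. Sum over the eigenvalues and take expectations. $\square$

For $d=1$ and a maximum of curvature $a$, condition (1) thus forces $\kappa(\lambda)>a$, and hence $\lambda>a$. The same holds in any dimension for quadratic losses with commuting Hessians, because their coordinates evolve separately.

To do better, the coordinates must interact. Let $h_1,h_2\in(-1,1)$ be random, put $\rho_i=1-\lambda h_i$, and consider, for small $\delta>0$,
$$\hat L(v_1,v_2,s)=\tfrac12h_1v_1^2+\tfrac12h_2v_2^2-\tfrac{\delta}{\lambda}\,s\ln(\rho_2/\rho_1).$$
One step multiplies $v_i$ by $\rho_i$ and adds $\delta\ln(\rho_2/\rho_1)$ to $s$. Therefore every sample preserves the relation
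$$v_2=e^{s/\delta}v_1 .$$
This is an invariant family of lines indexed by $s$. For fixed $s<0$, the line is exponentially close to the first axis as $\delta\to0$. For fixed $s>0$, it is exponentially close to the second axis.

This observation suggests the construction. An exponentially small coupling can make the line coincide with the first axis on the left and with the second axis on the right. If $s$ is then made to spend half of its time on each side, both the line and the quotient by it grow at the *average* of the rates $\mathbb E\ln\rho_1$ and $\mathbb E\ln\rho_2$. The average can be negative even though one of the two rates is positive.

## 5 Main Results

We present three results: (1) SGD may converge to a linearly unstable local maximum, and the volume exponent determines when; (2) the learning rate this requires is asymptotically $2a/d$; and (3) SGD may converge to a strict saddle at any constant learning rate.

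### 5.1 SGD May Converge to a Linearly Unstable Local Maximum

Let $n\ge2$, and let $h=(h_1,\dots,h_n)$ be a random vector with finitely many values in $(-1,1)^n$ such that
$$\mathbb P(h_i>h_j)>0\ \text{ for all } i\ne j,\qquad \mathbb P(\min_i h_i>0)>0. \tag{2}$$
For example, (2) holds if the $h_i$ are independent and each takes both values $\pm c$. A data point is $x=(h,\zeta)$, where $\zeta=\pm1$ is an independent fair sign.

Fix $\bar h<1$ that bounds all $|h_i|$. Fix an even $C^\infty$ function $\Omega$ that vanishes on $[-1,1]$, has $0<\Omega''\le1$ outside $[-1,1]$, and has $\Omega''=1$ outside $[-2,2]$. For $w=(v,s)\in\mathbb R^n\times\mathbb R$, define the reference loss
$$\hat L_0(v,s;x)=\sum_{i=1}^n\Big[\tfrac12h_iv_i^2+(\bar h-h_i)\Omega(v_i)\Big]+\bar h\,\Omega(s).$$
The terms containing $\Omega$ only serve to make the loss coercive. Near the origin, $\hat L_0$ consists of $n$ copies of the example of Ziyin et al. (2022) and one flat direction. Its Lyapunov exponents at the origin are $0$ and $\mu_i=\mathbb E\ln(1-\lambda h_i)$, $i=1,\dots,n$.

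**Theorem 1.** *Assume (2), let $\lambda\in(0,1)$, and suppose that*
$$\mu_1+\dots+\mu_n<0 .$$
*For every $k\in\mathbb N$ and $\epsilon>0$, there is a normalized smooth finite sum $\hat L$ on $\mathbb R^{n+1}$ with the following properties.*

1. *For each $x$, the function $\hat L-\hat L_0$ has $C^k$ norm at most $\epsilon$ and vanishes with all its derivatives on $\{s=0\}$.*
2. *From every initialization with $s_0\neq0$, SGD converges to the origin almost surely.*
3. *If $\mathbb Eh_i<0$ for all $i$, the origin is a strict local maximum of $L$.*

*Proof Sketch.* We build an interval in the flat direction that confines $s$ and exchanges the coordinate axes as in Sec. 4. While $s$ is in this interval, the $n$ growth rates of $v$ are averaged, so that $v$ contracts. We place smaller and smaller copies of the interval along the $s$-axis, accumulating at $0$. Each copy leaks into the next, and does so slowly enough that $v$ is already very small when this happens. The full proof is in Appendices A.1 and A.2. $\square$

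**Remark.** By property 1, $\hat L$ and $\hat L_0$ have the same Taylor series at the origin for every sample. If $\mu_1>0$, then SGD on $\hat L_0$ almost surely fails to converge to the origin whenever the first coordinate starts away from $0$. Thus even the full Taylor series of all sample losses does not determine whether a local maximum attracts SGD.

The sign condition cannot be relaxed. The following converse allows any data distribution and noncommuting Hessians.

**Theorem 2.** *Fix a normalized objective and $\lambda\in(0,1)$. For Lebesgue-almost every $w_0$, the probability that SGD converges to a point $w^*$ with $\mu(w^*)>0$ is zero.*

The proof is in Appendix A.3. Together, the two theorems give an exact criterion. Suppose that (2) holds and $\sum_i\mu_i\ne0$. Then there is a normalized objective with sample Hessians $\operatorname{diag}(h,0)$ at a point that attracts a set of initializations of positive measure, with positive probability, if and only if $\sum_i\mu_i<0$.

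### 5.2 SGD May Converge to a Local Maximum at a Learning Rate of Order $1/d$

**Corollary 1.** *Let $d\ge3$ and $a,\lambda\in(0,1)$.*

1. *Suppose that $\kappa(\lambda)>a/(d-1)$, which holds whenever $\lambda\ge 2a/(d-1)$. Then there is a coercive, normalized, smooth finite sum on $\mathbb R^d$ with a strict local maximum of curvature $a$, to which SGD converges almost surely from every initialization outside one hyperplane.*
2. *Suppose that $\kappa(\lambda)<a/d$. Then, for every normalized objective on $\mathbb R^d$ and almost every initialization, SGD almost surely does not converge to a local maximum of curvature at least $a$.*

*In particular, the infimum of the learning rates at which a local maximum of curvature $a$ can attract a set of initializations of positive measure is $(2+O(1/d))\,a/d$.*

For example, take $a=0.1$. The one-dimensional mechanism needs a learning rate of about $0.2$. In dimension $10^6+1$, a learning rate of $2\times10^{-7}$ is enough.

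For small $\lambda$, the maximum in part 1 is far from being linearly stable. By Proposition 1, the exponent of the coordinate with curvature $a$ is at least $\operatorname{artanh}(\lambda)(a-\kappa(\lambda))=\lambda a-O(\lambda^2)$. To first order in $\lambda$, linearized SGD escapes as fast as gradient descent.

### 5.3 SGD May Converge to a Strict Saddle at Any Learning Rate

At a maximum, volume contraction must come from the noise. At a saddle, a direction of positive curvature can supply it, and the threshold disappears.

**Corollary 2.** *Let $a\in(0,1)$.*

1. *For every $\lambda\in(0,1)$, there is a coercive, normalized, smooth finite sum on $\mathbb R^3$ with a critical point at which $\nabla^2L=\operatorname{diag}(-a,a,0)$, and to which SGD converges almost surely from every initialization outside one plane.*
2. *For every countable set $\Lambda\subset(0,1)$, there is a single coercive, normalized, smooth finite sum on $\mathbb R^3$ with the following property. For each $\lambda\in\Lambda$, SGD converges almost surely to a critical point with this Hessian from a nonempty open set of initializations.*

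Taking $\Lambda=\mathbb Q\cap(0,1)$ gives one smooth problem on which SGD with a Gaussian initialization converges to a strict saddle with positive probability at every rational learning rate in $(0,1)$. Both corollaries are proved in Appendix A.4.

## 6 Discussion

We have shown that, in the worst case, volume contraction decides whether a local maximum can attract SGD, and we have found the learning rate this requires with its sharp leading constant.

The constructions have clear limitations. They are tuned to the learning rate and are smooth but not analytic. The limit point has a flat direction and is not an isolated critical point. We prove no rate of convergence, and the waiting times in the proof are extremely long. We therefore make no claim that this mechanism occurs in the training of neural networks.

Several questions remain: (1) Can an analytic loss, or a quadratic loss with noncommuting Hessians, reach a threshold of order $a/d$? (2) For a fixed objective, are strict saddles avoided at almost every small learning rate? (3) What happens in the remaining window $a/d\le\kappa(\lambda)\le a/(d-1)$?

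## A Delayed Proofs

In A.1 and A.2, the hypotheses of Theorem 1 are in force. Put $\rho_i=1-\lambda h_i$ and $D_x=\operatorname{diag}(\rho_1,\dots,\rho_n)$.

For smooth functions depending on a parameter $\delta\downarrow0$, we write $O(\delta^N)$ if each $C^r$ norm is at most a constant, depending on $r$, times $\delta^N$. We write $O(\delta^\infty)$ if this holds for every $N$. A *cutoff* is a smooth function with values in $[0,1]$.

### A.1 An Interval That Averages the Exponents

**Lemma 1.** *There is $c_0>0$ such that the following holds for all small $\delta>0$. There are smooth functions $u_x=O(\delta)$ supported in $[-1,2]$, and smooth symmetric $n\times n$ matrix functions $B_x=O(\delta^\infty)$ supported in $[0.4,0.6]$, with these properties.*

(a) *The maps $f_x(s)=s+u_x(s)$ are increasing diffeomorphisms of $\mathbb R$ that map $[0,1]$ into itself. If $\zeta=1$, then $u_x\ge0$ outside $(0,1)$.*

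(b) *We have $\max_xu_x>0$ on $[0,1)$, and $\max_xu_x\ge c_0\delta$ on $[0.4,0.6]$.*

(c) *Let $s_t=f_{x_t}(s_{t-1})$ and*
$$P_T=\big(D_{x_T}+B_{x_T}(s_{T-1})\big)\cdots\big(D_{x_1}+B_{x_1}(s_0)\big).$$
*There are $T\in\mathbb N$ and $p\in(0,1]$, depending on $\delta$, such that $\mathbb E\|P_T\|^p\le\frac12$ for all $s_0\in[0,1]$.*

*Proof.* **Step 1: layout.** Choose orderings $\pi_0,\dots,\pi_{l_*}$ of $\{1,\dots,n\}$ that include all $n$ cyclic shifts of $(1,\dots,n)$, such that each $\pi_l$ arises from $\pi_{l-1}$ by replacing two adjacent entries $(i,j)$ with $(j,i)$. For this pair, put
$$R_l=R_l(x)=\ln(\rho_j/\rho_i).$$
By (2), $R_l$ takes both signs. Hence $\mathbb E\int_0^{R_l}e^{\theta r}dr\to\pm\infty$ as $\theta\to\pm\infty$, and there is $\theta_l$ with
$$\mathbb E\int_0^{R_l}e^{\theta_lr}\,dr=0. \tag{3}$$

Choose disjoint *windows* $I_l=[c_l-3\omega,c_l+3\omega]\subset(0.4,0.6)$ for $l=1,\dots,l_*$, ordered from left to right. Call the components $C_0,\dots,C_{l_*}$ of their complement in $\mathbb R$ the *chambers*. For each cyclic shift, pick one $l$ for which $\pi_l$ is that shift, and pick a point of $C_l\cap(0.4,0.6)$. Call these $n$ points the *wells*.

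Fix a smooth function $W\ge0$ on $\mathbb R$ such that:

- $W$ vanishes only at the wells, and $W(s)=(s-z)^2$ near each well $z$;
- $W'=\theta_l$ on a neighborhood of $I_l$;
- $W'=-1$ on $(-\infty,0.4]$, and $W'=1$ on $[0.6,\infty)$.

None of these choices depends on $\delta$. Let $\nu_\delta$ be the probability measure with density proportional to $e^{-W/\delta}$, and let $\Phi$ be its distribution function. As $\delta\to0$, the $\nu_\delta$-mass of a fixed small neighborhood of each well tends to $1/n$.

**Step 2: the maps $f_x$.** Take cutoffs $\psi_l$ with disjoint supports in $(0.4,0.6)$ and with $\psi_l=1$ near $I_l$. Set
$$g^0_x(s)=\sum_l\psi_l(s)R_l(x)+\Big(1-\sum_l\psi_l(s)\Big)\zeta .$$
For every $s$, this is a nonconstant function of $x$. Consider the following equation for $b$:
$$\mathbb E\int_0^{g_x^0(s)+b}\exp\Big(\int_0^rW'(s-\delta r')\,dr'\Big)dr=0. \tag{4}$$
The left side is smooth in $(s,\delta,b)\in\mathbb R^3$ and has a positive $b$-derivative. It is negative at $b=-\max_xg_x^0(s)$ and positive at $b=-\min_xg^0_x(s)$. So it has a unique root $b(s,\delta)$, which is smooth by the implicit function theorem, including at $\delta=0$. The function $g_x(s)=g_x^0(s)+b(s,\delta)$ satisfies $\max_xg_x(s)>0$.

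Put $b_0=\ln\cosh1\in(0,1)$. For small $\delta$, the root is explicit in three regions:

- $b=0$ on a fixed neighborhood of each window, by (3);
- $b=b_0$ for $s\le0.35$;
- $b=-b_0$ for $s\ge0.65$.

By compactness, $g_x=O(1)$, and $\max_xg_x\ge2c_0$ on $\mathbb R$ for some $c_0>0$ independent of small $\delta$. The exponent in (4) equals $(W(s)-W(s-\delta r))/\delta$. Multiplying (4) by $\delta\Phi'(s)$ therefore gives
$$\mathbb E\,\Phi\big(s-\delta g_x(s)\big)=\Phi(s). \tag{5}$$

For small $\delta$, the map $s\mapsto s-\delta g_x(s)$ is an increasing diffeomorphism of $\mathbb R$. Write its inverse as $s\mapsto s+\tilde u_x(s)$. Then $\tilde u_x(s)=\delta g_x(s+\tilde u_x(s))$, so $\tilde u_x=\delta g_x+O(\delta^2)$ and $\max_x\tilde u_x\ge c_0\delta$. Moreover,
$$\tilde u_x=\delta R_l\ \text{ on } I_l,\qquad \tilde u_x=\delta(\zeta+b_0)\ \text{ for } s\le0.3,\qquad \tilde u_x=\delta(\zeta-b_0)\ \text{ for } s\ge0.7. \tag{6}$$

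Let $\chi_{1}$ be a cutoff that is positive exactly on $(-1,1)$ and equals $1$ on $[0,0.9]$. Let $\chi_{-1}(s)=\chi_1(1-s)$, and define $u_x=\chi_\zeta\tilde u_x$. By (6), $u_x(0)\ge0\ge u_x(1)$. Statements (a) and (b) follow from (6) and the fact that $u_x=\tilde u_x$ on $[0.1,0.9]$. We also obtain
$$\mathbb Eu_x\ge\delta b_0\ \text{ on }[0,0.3],\qquad \mathbb Eu_x\le-\delta b_0\ \text{ on }[0.7,1]. \tag{7}$$

**Step 3: the wells are equally occupied.** Let $\nu$ be any stationary distribution of the chain $(s_t)$ on $[0,1]$, with distribution function $\Phi_\nu$. Put $\Gamma=[0.2,0.8]$.

The function $V(s)=\operatorname{dist}(s,[0.3,0.7])^2$ satisfies $V(s+u)\le V(s)+V'(s)u+u^2$. By stationarity and (7),
$$0=\int\mathbb E\big[V(f_x(s))-V(s)\big]\,d\nu\le-\delta b_0\int|V'|\,d\nu+C\delta^2 .$$
Since $|V'|\ge0.2$ outside $\Gamma$, we get $\nu(\Gamma^c)\le C'\delta$, with $C'$ independent of $\nu$ and $\delta$.

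Stationarity also gives $\Phi_\nu(s)=\mathbb E\,\Phi_\nu(f_x^{-1}(s))$. For $s\in\Gamma$, we have $f_x^{-1}(s)=s-\delta g_x(s)$. Consider the chain $y_t=f_{x_t}^{-1}(y_{t-1})$. By (5), the process $(\Phi_\nu-\Phi)(y_t)$, stopped when $y_t$ leaves $\Gamma$, is a bounded martingale. The exit time is almost surely finite, because at every point of $\Gamma$ some sample moves $y_t$ to the left by at least $2c_0\delta$. Optional stopping yields
$$\sup_{\mathbb R}|\Phi_\nu-\Phi|\le\sup_{\Gamma^c}|\Phi_\nu-\Phi|\le\nu(\Gamma^c)+\nu_\delta(\Gamma^c)\longrightarrow0\qquad(\delta\to0).$$
Consequently, the $\nu$-mass of a fixed small neighborhood of each well tends to $1/n$, uniformly over all stationary $\nu$.

**Step 4: the matrices $B_x$.** Set $B_x=0$ on the chambers. Fix a window $I_l$, with its pair $(i,j)$, and let $\vartheta^0(s)=\arctan e^{(s-c_l)/\delta}$. Take a fixed cutoff $\psi$ that equals $1$ for $|s-c_l|\le\omega$ and $0$ for $|s-c_l|\ge2\omega$. Put
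$$\vartheta=\psi\,\vartheta^0+(1-\psi)\,\tfrac\pi2\,\mathbf 1_{\{s>c_l\}} .$$
Then $\vartheta$ is smooth and $\vartheta-\vartheta^0=O(\delta^\infty)$. Define the orthonormal vectors
$$\mathbf t=\cos\vartheta\;e_i+\sin\vartheta\;e_j,\qquad \mathbf n=-\sin\vartheta\;e_i+\cos\vartheta\;e_j .$$

For $s\in I_l$, write $s'=f_x(s)=s+\delta R_l$, and let
$$\varepsilon_x(s)=\langle\mathbf n(s'),D_x\mathbf t(s)\rangle=\rho_j\cos\vartheta(s')\sin\vartheta(s)-\rho_i\sin\vartheta(s')\cos\vartheta(s).$$
With $\vartheta^0$ in place of $\vartheta$, this expression vanishes identically, because $\tan\vartheta^0(s')=(\rho_j/\rho_i)\tan\vartheta^0(s)$. Each derivative of $\vartheta^0$ is bounded by a power of $1/\delta$, so $\varepsilon_x=O(\delta^\infty)$. Also $\varepsilon_x=0$ near the endpoints of $I_l$, where $\vartheta(s)=\vartheta(s')\in\{0,\pi/2\}$.

With $\mathbf y=-\varepsilon_x(s)\mathbf n(s')$ and $\mathbf t=\mathbf t(s)$, define
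$$B_x(s)=\mathbf y\mathbf t^\top+\mathbf t\mathbf y^\top-\langle\mathbf y,\mathbf t\rangle\,\mathbf t\mathbf t^\top .$$
This matrix is symmetric, smooth in $s\in\mathbb R$, and $O(\delta^\infty)$. It acts only in the plane spanned by $e_i,e_j$, and $B_x\mathbf t=\mathbf y$. Therefore $D_x+B_x(s)$ maps $\mathbf t(s)$ to a multiple of $\mathbf t(s')$.

Now define orthogonal matrices $Q(s)$. On $C_l$, the $m$-th column is $e_{\pi_l(m)}$. On $I_l$, take the matrix of $C_{l-1}$ and replace its adjacent columns $e_i,e_j$ by $\mathbf t(s),\mathbf n(s)$. Up to sign, the columns are continuous in $s$, and they are constant within distance $\omega$ of each chamber. The steps have size $O(\delta)$. It follows that
$$U_x(s)=Q(f_x(s))^\top\big(D_x+B_x(s)\big)Q(s)$$
is diagonal when $s$ is in a chamber, and upper triangular when $s$ is in a window.

**Step 5: contraction.** Let $\varphi_m(s)=\mathbb E\ln|U_x(s)_{mm}|$. The diagonal entries of $U_x(s)$ are its eigenvalues, so their moduli lie between the extreme singular values of $D_x+B_x(s)$. Thus $\varphi_m$ is continuous and bounded uniformly in small $\delta$. On $C_l$, it equals $\mu_{\pi_l(m)}$.

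As $\pi_l$ runs over the cyclic shifts, $\pi_l(m)$ takes each value in $\{1,\dots,n\}$ once. By Step 3,
$$\int\varphi_m\,d\nu\longrightarrow\frac1n\sum_i\mu_i<0\qquad(\delta\to0),$$
uniformly over stationary $\nu$. Fix any $\delta$ small enough that all these integrals are negative.

There is $T_0$ such that
$$\sum_{t<T_0}\mathbb E\varphi_m(s_t)\le-1\qquad\text{for all } m \text{ and all } s_0\in[0,1]. \tag{8}$$
Otherwise (8) fails for some fixed $m$ along a sequence of horizons tending to infinity, with suitable starting points. A weak limit point of the corresponding time-averaged laws of $s_t$ is stationary, since the maps $f_x$ are continuous. It satisfies $\int\varphi_m\,d\nu\ge0$, which is a contradiction.

The matrix $U^{(T)}=Q(s_T)^\top P_TQ(s_0)$ is a product of the matrices $U_{x_t}(s_{t-1})$, so it is upper triangular. The variables $\ln|U^{(T_0)}_{mm}|$ are uniformly bounded and have mean at most $-1$ by (8). Hence, for small $p\in(0,1]$, the upper triangular matrix $M$ with entries
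$$M_{mm'}=\sup_{s_0\in[0,1]}\mathbb E\big|U^{(T_0)}_{mm'}\big|^p$$
has diagonal entries at most $1-p+Cp^2<1$. By the Markov property and the subadditivity of $|\cdot|^p$,
$$\sup_{s_0}\mathbb E\|P_{NT_0}\|^p\le\sum_{m,m'}\sup_{s_0}\mathbb E\big|U^{(NT_0)}_{mm'}\big|^p\le\sum_{m,m'}(M^N)_{mm'} .$$
The right side tends to $0$ as $N\to\infty$. This proves (c). $\square$

### A.2 Proof of Theorem 1

For use in Corollary 2, we include a scale $\sigma\in(0,1]$ and prove the following version.

> Properties 1 and 3 hold, and $\nabla(\hat L-\hat L_0)=0$ for $|s|\ge2\sigma$. If $0<|s_0|\le\sigma$, then $|s_t|\le\sigma$ for all $t$, and $w_t\to0$ almost surely. If $\sigma=1$, then $w_t\to0$ almost surely for every $s_0\ne0$.

We may assume that $k\ge2$ and that $\epsilon$ is small. Then $\hat L$ is normalized, because $\|\nabla^2\hat L_0\|\le\bar h<1$.

**The loss.** For $j\ge1$, put
$$\alpha_j=-2^{1-j}\sigma,\qquad\Delta_j=2^{-j}\sigma/10,\qquad\beta_j=\alpha_j+\Delta_j,\qquad J_j=[\alpha_j,\beta_j].$$
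The enlarged intervals $[\alpha_j-\Delta_j,\beta_j+\Delta_j]$ are disjoint. We use three ingredients.

- Apply Lemma 1 with a parameter $\delta_j$ and rescale it to $J_j$:
$$u^j_x(s)=\Delta_j\,u_x\big(\tfrac{s-\alpha_j}{\Delta_j}\big),\qquad B^j_x(s)=B_x\big(\tfrac{s-\alpha_j}{\Delta_j}\big).$$
- Let $q_j\ge0$ be smooth and positive exactly on $(\beta_j,\alpha_{j+1})$.
- Let $\gamma_j$ be a cutoff supported within $\Delta_j/10$ of $\beta_j$, with $\gamma_j(\beta_j)=1$. It will create a leak of size $\eta_j$.

For $s\le0$, define
$$G_x=\sum_j\big[u_x^j+(2\zeta-1)q_j+\eta_j\gamma_j\big],\qquad K_x=\sum_jB_x^j .$$
Extend $G_x$ to an odd function and $K_x$ to an even function. Let $\chi(v)$ be a cutoff that equals $1$ for $|v|\le\frac12$ and $0$ for $|v|\ge1$. The loss is
$$\hat L(v,s;x)=\hat L_0(v,s;x)-\frac1\lambda\int_0^sG_x(r)\,dr-\frac1{2\lambda}\chi(v)\,v^\top K_x(s)v. \tag{9}$$

Choose first all $q_j$, then all $\delta_j$, and then bounds $\bar\eta_j>0$, so small that the following hold for every $x$ and every $\eta_j\in[0,\bar\eta_j]$.

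- **(S1)** The $C^{k+j}$ norms of $q_j$, $u_x^j$, $B_x^j$ and $\eta_j\gamma_j$ are at most $2^{-j}\epsilon'$, where $\epsilon'>0$ is a small constant.
- **(S2)** $\int(|u_x^j|+\eta_j\gamma_j)\le\frac12\int q_{j+1}$.
- **(S3)** $\sup_s\|(B_x^j)'(s)\|\le c_0\delta_j\Delta_j$.

These choices are possible because $u_x=O(\delta)$ and $B_x=O(\delta^\infty)$. The values $\eta_j>0$ will be fixed at the end of the proof.

By (S1), the series converge in every $C^r$ norm. Each term vanishes near $s=0$. So $\hat L$ is smooth, and property 1 holds if $\epsilon'$ is small enough. The functions $G_x$ and $K_x$ are supported in $(-2\sigma,2\sigma)$.

**The origin is a strict local maximum.** For $|v|\le\frac12$ and $|s|\le1$,
$$L(v,s)=\tfrac12v^\top\big(\operatorname{diag}(\mathbb Eh)-\lambda^{-1}\mathbb EK_x(s)\big)v+\frac1\lambda\int_{-|s|}^0\mathbb EG_x .$$
If all $\mathbb Eh_i<0$, the matrix in the first term is negative definite for small $|s|$.

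Let $s\ne0$. If the support of $u^j_x$ or $\gamma_j$ meets $[-|s|,0]$, then this interval contains the support of $q_{j+1}$. Since $\mathbb E(2\zeta-1)=-1$, condition (S2) gives
$$\int_{-|s|}^0\mathbb EG_x\le-\frac12\sum_j\int_{-|s|}^0q_j<0 .$$
Hence $L<0=L(0)$ on a punctured neighborhood of the origin. This is property 3.

**Basic properties of the dynamics.** By symmetry, assume that $s_0<0$. Denote one SGD step by $(v,s)\mapsto(v',s')$. From (9),
$$s'=s-\lambda\bar h\,\Omega'(s)+G_x(s)+\tfrac12\chi(v)\,v^\top K_x'(s)v, \tag{10}$$
$$v'=(D_x+K_x(s))\,v\qquad\text{if }|v|\le\tfrac12. \tag{11}$$
Let $\tau_j=\inf\{t:s_t\ge\alpha_j\}$.

*(F1) The coordinate $s$ never returns past $\alpha_j$.* For fixed $v$ and $x$, the map $s\mapsto s'$ is strictly increasing, because $\hat L$ is normalized and $\lambda<1$. It fixes $0$, and it sends $\alpha_j$ into $J_j$ by Lemma 1(a). So $[\alpha_j,0)$ is forward invariant, and a trajectory that enters it from the left lands in $J_j$. If $\eta_j=0$, then $\beta_j$ is also sent into $J_j$, so that $J_j$ is invariant. Steps taken from $[\alpha_j,\alpha_{j+1})$ do not depend on $\eta_i$ for $i\neq j$.

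*(F2) Bounds on $v$.* Since $\nabla_v\hat L(0,s;x)=0$, we always have $|v'|\le2|v|$.

Next, $\nabla_v\hat L-\bar hv$ is bounded, so $|v'|\le(1-\lambda\bar h)|v|+C$. Hence there is $R$ such that $|v_t|\le R$ after a deterministic time that depends only on $v_0$.

Finally, by (2) there is a sample $x^+$ with $h_+:=\min_ih_i>0$. For this sample and small $\epsilon$, we have $\frac{h_+}2I\preceq\nabla_v^2\hat L\preceq I$ everywhere. It therefore gives $|v'|\le\rho_+|v|$, where $\rho_+=1-\lambda h_+/2<1$. The constants $R$ and $\rho_+$ do not depend on the $\eta_j$.

*(F3) If all $\eta_j>0$, then all $\tau_j$ are almost surely finite.* We claim that, for every $v$ and every $s\in[\alpha_1,0)$, some sample gives $s'>s$. There are three cases.

- On $\alpha_j+\Delta_j[0.4,0.6]$, Lemma 1(b) and (S3) give a displacement of at least $c_0\delta_j\Delta_j/2$.
- On the rest of $[\alpha_j,\beta_j)$, the last term of (10) vanishes and Lemma 1(b) applies.
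- On $[\beta_j,\alpha_{j+1})$, take $\zeta=1$. The last term of (10) vanishes, all $u_x^i$ are nonnegative by Lemma 1(a), and $q_j+\eta_j\gamma_j>0$.

Only the point $s=\beta_j$ uses $\eta_j>0$. If $\sigma=1$, the claim also holds for $s<-1$, by taking $\zeta=1$ and using $\Omega'(s)<0$. In that case every sample moves points $s\le-2$ to the right, so $s_t\ge\min(s_0,-2)$ by monotonicity.

The function $\max_x(s'-s)$ is continuous and does not depend on $v$ when $|v|\ge1$. It is thus bounded below by a positive constant on the region the trajectory can occupy before $\tau_j$. From any state in this region, $\alpha_j$ is reached within a fixed number of steps with probability bounded below. This proves (F3).

By (F1) and (F3), $s_t\to0$ almost surely. It remains to control $v_t$. The key estimate is uniform in the size of the leak.

**Lemma 2.** *After decreasing $\bar\eta_j$ if necessary, the following holds. For every $r>0$, there is $\varrho_j(r)>0$ such that*
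$$\mathbb P\Big(\sup_{t\le\tau_{j+1}}|v_t|>r\Big)\le2^{-j}$$
*whenever $\eta_j\in[0,\bar\eta_j]$, $s_0\in[\alpha_j,\alpha_{j+1})$ and $|v_0|\le\varrho_j(r)$.*

*Proof.* Write $\tau=\tau_{j+1}$, and take $T,p$ from Lemma 1(c) for $\delta_j$. If $|v_0|\le2^{-T-1}$, then (F2) and (11) give $v_T=Pv_0$, where $P$ is the product of the matrices $D_{x_t}+K_{x_t}(s_{t-1})$ over $t\le T$.

There are finitely many data sequences of length $T$. For each of them, the path $(s_t)_{t\le T}$ and the matrix $P$ depend continuously on $(s_0,v_0,\eta_j)$. When $s_0\in J_j$, $v_0=0$ and $\eta_j=0$, they are the rescaled path and the matrix of Lemma 1(c), and the path stays in $J_j$. By compactness, there is a small $\xi>0$ such that
$$\tau>T\quad\text{and}\quad\mathbb E|v_T|^p\le|v_0|^p\qquad\text{if } s_0\in[\alpha_j,\beta_j+\xi],\ \ |v_0|\le\xi,\ \ \eta_j\le\xi. \tag{12}$$
By the last sentence of (F1), $\xi$ does not depend on the other leaks. Replace $\bar\eta_j$ by $\min(\bar\eta_j,\xi)$.

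On $[\beta_j+\xi,\alpha_{j+1}]$, the proof of (F3) bounds $\max_x(s'-s)$ below by a positive constant independent of $\eta_j$. So there are $T'$ and $c_1>0$, also independent of $\eta_j$, such that
$$\mathbb P(\tau\le T')\ge c_1\qquad\text{if } s_0\in(\beta_j+\xi,\alpha_{j+1}). \tag{13}$$
Choose $p'\in(0,p]$ with $(1-c_1)2^{p'T'}\le1$.

Define stopping times by $t_0=0$ and
$$t_{i+1}=\begin{cases}t_i+T&\text{if }s_{t_i}\le\beta_j+\xi,\\ t_i+T'&\text{otherwise.}\end{cases}$$
Let $Z_i=|v_{t_i}|^{p'}\mathbf 1\{t_i<\tau\}$, and let $\mathcal F_t$ be the $\sigma$-field generated by $x_1,\dots,x_t$. On the event $\{Z_i\le\xi^{p'}\}$, we have
$$\mathbb E[Z_{i+1}\mid\mathcal F_{t_i}]\le Z_i .$$
Indeed, both sides vanish if $t_i\ge\tau$. For a block of the first kind, use (12) and Jensen's inequality. For a block of the second kind, (13) and $|v'|\le2|v|$ bound the left side by $(1-c_1)2^{p'T'}Z_i$.

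We may assume that $r\le\xi$. Put $\bar T=\max(T,T')$. If $|v_t|>r$ for some $t\le\tau$, then $Z_i>(2^{-\bar T}r)^{p'}$, where $t_i$ is the last block start strictly before $t$ (or $i=0$ if $t=0$). Stopped when it first exceeds this level, $Z$ is a nonnegative supermartingale. The maximal inequality gives
$$\mathbb P\Big(\sup_{t\le\tau}|v_t|>r\Big)\le\big(2^{\bar T}|v_0|/r\big)^{p'} .$$
The right side is at most $2^{-j}$ once $|v_0|$ is small enough. $\square$

**Choice of the leaks.** Put $r_j=\varrho_j(2^{-j})$ and $r_j'=\varrho_j(r_{j+1})$. These numbers do not depend on any $\eta_i$. We make three choices in order.

1. Choose $m_j$ with $\rho_+^{m_j}R\le r_j'$.
2. Choose $N_j$ so that $N_j$ independent draws contain $m_j$ consecutive copies of $x^+$ with probability at least $1-2^{-j}$.
3. Choose $\eta_j\in(0,\bar\eta_j]$ so that every trajectory from $\{|v|\le R\}\times J_j$ has $s_t<\alpha_{j+1}$ for all $t\le N_j$.

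The last choice is possible by continuity and compactness, because $J_j$ is invariant when $\eta_j=0$. The loss is now fully specified, and it does not depend on the initialization.

**Convergence of $v_t$.** Fix an initialization. By (F1), the times $\tau_j$ are strictly increasing once $\alpha_j>s_0$. So, by (F2), for all $j$ beyond a deterministic index we have $|v_{\tau_j}|\le R$ and $s_{\tau_j}\in J_j$.

For such $j$, with probability at least $1-2^{-j}$, a run of $m_j$ copies of $x^+$ is completed within $N_j$ steps after $\tau_j$. When the first such run ends, we still have $s\in[\alpha_j,\alpha_{j+1})$, and $|v|\le r_j'$. The strong Markov property and Lemma 2 give
$$\mathbb P\big(|v_{\tau_{j+1}}|>r_{j+1}\big)\le2\cdot2^{-j}.$$
Applying Lemma 2 again at time $\tau_{j+1}$, now with index $j+1$, we obtain
$$\mathbb P\Big(\max_{\tau_{j+1}\le t\le\tau_{j+2}}|v_t|>2^{-j-1}\Big)\le3\cdot2^{-j}.$$
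By the Borel–Cantelli lemma, $v_t\to0$ almost surely. This proves property 2 and the theorem. $\square$

### A.3 Proof of Theorem 2

Fix a data sequence, and let $F_t$ be the map $w_0\mapsto w_t$. Each step is $C^1$ and multiplies distances by at least $1-\lambda$, so $F_t$ is injective. Its Jacobian determinant $\mathcal J_t$ is positive. For a ball $\mathcal B$, the change of variables formula gives $\int_{F_t^{-1}(\mathcal B)}\mathcal J_t\le\operatorname{Leb}(\mathcal B)$. Therefore
$$\operatorname{Leb}\{w_0:\ F_t(w_0)\in\mathcal B,\ \mathcal J_t(w_0)\ge t^2\}\le\operatorname{Leb}(\mathcal B)/t^2 .$$
Apply the Borel–Cantelli lemma to each ball of integer radius about the origin, and then apply Fubini's theorem. For almost every $w_0$, it holds almost surely that if $(w_t)$ is bounded, then $\mathcal J_t<t^2$ for all large $t$.

On the other hand,
$$\ln\mathcal J_t=\sum_{i=1}^t\ln\det\big(I-\lambda\nabla^2\hat L(w_{i-1};x_i)\big).$$
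The summands are uniformly bounded and have conditional means $\mu(w_{i-1})$. The function $\mu$ is continuous by dominated convergence. By the strong law for bounded martingale differences, almost surely on the event that $w_t$ has a limit $w^*$, we have $t^{-1}\ln\mathcal J_t\to\mu(w^*)$. Combined with $\mathcal J_t<t^2$, this gives $\mu(w^*)\le0$. $\square$

### A.4 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* For part 1, let $n=d-1$, $c\in(a,1)$ and $a'\in(0,a)$. Take independent $h_i\in\{-c,c\}$ with $\mathbb Eh_1=-a$ and $\mathbb Eh_i=-a'$ for $i\ge2$. Condition (2) holds. By the equality case of Proposition 1, as $c\to1$ and $a'\to0$,
$$\sum_i\mu_i\longrightarrow\operatorname{artanh}(\lambda)\,\big(a-(d-1)\kappa(\lambda)\big)<0 .$$
Fix $c$ and $a'$ for which the sum is negative, and apply Theorem 1. The origin is a strict local maximum with Hessian $\operatorname{diag}(-a,-a',\dots,-a',0)$. The loss is coercive, because it differs from $\hat L_0$ by a bounded function.

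For part 2, a local maximum $w^*$ of curvature at least $a$ has $\operatorname{Tr}\nabla^2L(w^*)\le-a$. Proposition 1 gives $\mu(w^*)\ge\operatorname{artanh}(\lambda)(a-d\kappa(\lambda))>0$, and Theorem 2 applies.

The final assertion follows from the two parts and $\kappa(\lambda)=\lambda/2+O(\lambda^3)$. $\square$

*Proof of Corollary 2.* Let $n=2$ and $c\in(a,1)$. Take independent $h_1,h_2\in\{-c,c\}$ with $\mathbb Eh_1=-a$ and $\mathbb Eh_2=a$. Since $\ln(1-y)<-y$ for $y<1$ with $y\ne0$, every $\lambda\in(0,1)$ satisfies
$$\mu_1+\mu_2<-\lambda(\mathbb Eh_1+\mathbb Eh_2)=0 .$$
Theorem 1 gives part 1.

For part 2, enumerate $\Lambda=\{\lambda_1,\lambda_2,\dots\}$ and choose disjoint intervals $[z_m-2\sigma_m,z_m+2\sigma_m]\subset(-1,1)$. The reference loss $\hat L_0$ does not depend on the learning rate, and it does not depend on $s$ when $|s|\le1$. Let $E_m$ be the perturbation $\hat L-\hat L_0$ from Appendix A.2 for the rate $\lambda_m$ and the scale $\sigma_m$, chosen with $C^{m+2}$ norm at most $2^{-m}\epsilon$. For small $\epsilon$, the loss
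$$\hat L_0(v,s;x)+\sum_mE_m(v,s-z_m;x)$$
is smooth, coercive and normalized.

On the slab $|s-z_m|\le\sigma_m$, every perturbation other than the $m$-th has zero gradient. By Appendix A.2, SGD with rate $\lambda_m$ that starts in the open set $\{0<|s-z_m|<\sigma_m\}$ stays in this slab and converges almost surely to $(0,z_m)$. This point is critical, and its Hessian is $\operatorname{diag}(-a,a,0)$. $\square$
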